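# A Sharp Threshold for Sensor Loss under Linear Multi-modal Fusion in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced multi-modal learning aims to keep a fused model reliable when sensors fail. We ask how much reliability is attainable when the model closes a feedback loop and is not told which sensors have failed. Consider a stabilizable, unstable, discrete-time linear plant with $m$ inputs, spectral radius $\rho$ and Mahler measure $M$. It is observed by $K$ sensors, and failed sensors read zero. Put $\Lambda=\max\{\rho,M^{1/m}\}$ and $\beta=(\Lambda-1)/(\Lambda+1)$. We prove that if a time-invariant or periodic linear policy, of any order and architecture, is stabilizing whenever at least $\ell$ sensors work, then $\sqrt\ell\ge\beta\sqrt K-c\log K$. The constant $c$ depends only on the plant dimensions and the period. Conversely, if each sensor detects the plant and sees the input within one step, sum fusion with a period independent of $K$ tolerates any live fraction above $\beta^2$. The lower bound extends to local stability under smooth nonlinear policies. Below the threshold, arbitrary time-varying linear policies have transients exponential in $K$. Finally, for single-input plants with full-state sensors, we classify the families of failure patterns that time-invariant policies can always tolerate. The uni-modal patterns together with the fused pattern form such a family. The patterns with at most two failures do not.

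## I. Introduction

A controller that fuses several sensing modalities is expected to keep working when some of them fail. Joint training does not ensure this, because quickly learned modalities can suppress the others [2], [3]. Balanced multi-modal learning responds by reweighting gradients or objectives [4], [5]. Motivated by sensor faults in control pipelines, Fernando et al. [1] proposed MIMO, which minimizes the fused loss subject to minimizing the largest uni-modal optimality gap. They analyze open-loop prediction with late fusion, and name closed-loop criteria and other fusion architectures as next steps.

We take both steps for linear plants. Let $S\subseteq[K]$ be the set of working sensors. Let $f_S(\Theta)$ be the stationary quadratic cost of a policy $\Theta$ under white noise, with $f_S=\infty$ if the loop is not stable, and let $f_S^*=\inf_\Theta f_S$. For a family $\mathcal F$ of patterns, the closed-loop balancing problem is

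$$
\min_\Theta f_{[K]}(\Theta)\quad\text{s.t.}\quad \Theta\in\arg\min_{\Theta'}\max_{S\in\mathcal F}\big(f_S(\Theta')-f_S^*\big). \tag{1}
$$

In [1], each uni-modal objective has a private head. Selecting a head at run time requires knowing $S$, so in (1) all patterns share one policy. Before any training algorithm can help, the maximum in (1) must be finite for some $\Theta$. This paper studies when it is.

### A. Imbalance issue in closed loop

Take the plant $x_{t+1}=3x_t+u_t$ with $K$ sensors that each report $x_t$. Any one of them suffices for control. If their outputs are averaged, however, failures multiply the loop gain by $|S|/K$. Classical gain-margin theory [6], [7] shows that a time-invariant linear controller can handle all gains in $[\alpha,1]$ only if $\alpha>1/4$. See [8] for recent limitations of linear feedback on compact sets of plants.

This does not settle (1). There are only finitely many patterns, and each sensor may have its own encoder of arbitrarily high order. Work on reliable control exploits such freedom through redundant controllers [9], special classes of plants [10] and Riccati-based sufficient conditions [11]. The closest general result is due to Stoustrup and Blondel [12]. Under stabilizability and detectability from each sensor, one fixed compensator can always tolerate the failure of *any one* sensor, although its order may have to be arbitrarily large. Their theorem does not cover simultaneous failures.

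Other results point in both directions. Periodic controllers can stabilize any finite collection of plants if the period may grow with the collection [13]. For time-invariant controllers, three plants can already be obstructed by complex analysis [14]. We know of no earlier result that determines the tolerable fraction of failed sensors when the controller order is unrestricted.

### B. Our contributions

There are three main results.

1. **A limit for every architecture.** For every unstable plant, a linear policy of fixed period needs at least $(\beta^2-o(1))K$ live sensors, whatever its order and gains (Theorem 1). In the example, about a quarter of the sensors must survive.
2. **A matching policy.** Under a rank and detectability assumption on the sensors, periodic sum fusion attains every fraction above $\beta^2$, for any number of inputs (Theorem 2). Unrestricted time variation can go below $\beta^2$ only with exponentially large transients (Theorem 3).
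3. **A classification for each $K$.** For single-input plants, full-state sensors and time-invariant policies, we determine which families $\mathcal F$ are always tolerable (Theorem 4). In particular, the single-failure theorem of [12] does not extend to two failures.

## II. Preliminaries

In this section, we define the model and record the algebraic structure behind the lower bounds.

### A. Closed-loop sensor fusion

The plant and its sensors are

$$
x_{t+1}=Ax_t+Bu_t,\qquad y_{k,t}=s_kC_kx_t,\quad k\in[K].
$$

Here $x_t\in\mathbb R^n$, the matrix $B\in\mathbb R^{n\times m}$ has rank $m$, and $(A,B)$ is stabilizable. The pattern $s\in\{0,1\}^K$ is constant in time and unknown to the policy. We identify it with the set $S$ of live sensors. Additive noise does not affect the stability of a linear loop and is omitted.

Let $\lambda_i$ be the eigenvalues of $A$, and assume throughout that $\rho=\max_i|\lambda_i|>1$. Define

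$$
M=\prod_i\max\{1,|\lambda_i|\},\qquad \Lambda=\max\{\rho,M^{1/m}\},\qquad \beta=\frac{\Lambda-1}{\Lambda+1}.
$$

**Definition 1.** A *linear policy* is a real system of any finite order,

$$
\xi_{t+1}=F_t\xi_t+\sum_kG_{k,t}y_{k,t},\qquad u_t=H_t\xi_t+\sum_kJ_{k,t}y_{k,t}.
$$

It has *period* $N$ if its matrices are $N$-periodic in $t$, and it is *time-invariant* if $N=1$. It *tolerates* $S$ if the closed loop with pattern $S$ is exponentially stable.

Early, late and hybrid fusion with linear dynamic encoders and heads are all special cases.

### B. The characteristic polynomial

For a time-invariant policy, let $\mathcal A(s)$ be the closed-loop matrix and put $D(s,z)=\det(I-z\mathcal A(s))$.

**Proposition 1.** *The polynomial $D$ has the following properties.*

1. *$D(s,0)=1$, and the coefficient of $z^j$ has degree at most $\min\{j,m\}$ in $s$.*
2. *$S$ is tolerated if and only if $D(S,\cdot)$ has no zero in the closed unit disk.*
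3. *$D(\emptyset,z)$ is divisible by $\det(I-zA)$.*

The proof is in Appendix B.

## III. Balanced Fusion in Closed Loop

In this section, we give the lower bound, develop a policy that matches it, and then treat arbitrary families of patterns.

### A. How many sensors must survive?

**Theorem 1 (Necessary number of live sensors).** *For all $n,m,N$ there is a constant $c$ with the following property. Let $K\ge2$ and $1\le\ell\le K$, and let the sensors be arbitrary. If a linear policy of period $N$ tolerates every $S$ with $|S|\ge\ell$, then*

$$
\sqrt\ell\ \ge\ \beta\sqrt K-c\log K. \tag{2}
$$

*The same holds if the one-period transition matrices of these closed loops merely have spectral radius at most one.*

The proof is in Appendix C.

**Why can distinct encoders not do better?** The set of stabilizing policies is not convex, so we cannot average a policy over permutations of the sensors. Stability also gives no order-independent bound on $D$. The main step recovers a bound from the absence of zeros alone. After discarding $O(1/\varepsilon)$ dominant sensors, all ratios $\log|D(S,z)/D(S',z)|$ with $|S|,|S'|\ge\ell$ are at most $\varepsilon^{-O(1)}\log K$ on $|z|\le1-\varepsilon$.

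This step combines two tools. One is Cartan's theory of zero-free functions [15], with the Wronskian estimate of Eremenko, Xu and Zhang [16]. The other is the theorem of Kothari, Kovacs-Deak, Wang and Yang on rational degree [17]. The polynomial method, in the form used in [18], then extrapolates from the tolerated patterns to the empty pattern, where the open-loop instability is visible.

Theorem 1 also applies to neural policies through their linearization.

**Corollary 1 (Smooth policies).** *Consider a finite-dimensional policy $\xi_{t+1}=F(\xi_t,y_t)$, $u_t=H(\xi_t,y_t)$, where $F,H$ are $C^1$, $F(\xi^*,0)=\xi^*$ and $H(\xi^*,0)=0$. If (2) fails with the constant for $N=1$, then the equilibrium $(0,\xi^*)$ is Lyapunov unstable for some $S$ with $|S|\ge\ell$.*

Indeed, some linearized closed loop has an eigenvalue of modulus greater than one.

**Remark 1.** Corollary 1 is local and does not bound the size of the resulting motion. Smoothness cannot be dropped. If every $C_k$ has rank $n$, put $e_k=C_k^+y_k$. The coordinatewise max-pooling $\max_k(e_k)_+-\max_k(-e_k)_+$ returns $x$ for every nonempty $S$, so any stabilizing state feedback then works.

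### B. Policy development

**Assumption 1.** For every $k$, the pair $(A,C_k)$ is detectable and $C_kB$ has rank $m$.

Every sensor of rank $n$ satisfies this assumption. The sensors may differ from one another and may have nonminimum-phase zeros.

The policy averages the encoder outputs over all $K$ sensors, so its features are scaled by the unknown number $b=|S|/K$. It uses the feedback loop itself to multiply by $b$, and thereby evaluates Chebyshev polynomials in $b$. The coordinates and the polynomials $\pi_i$, which satisfy $\pi_i(0)=1$, are specified in Appendix D.

> **Algorithm 1: Periodic sum fusion (one period)**
>
> 1. For $n$ steps, apply $u=0$. Encoder $k$ recovers $s_kx_{0,i}$ for each non-decaying coordinate $i$. The head receives $bx_{0,i}$.
> 2. For $N-2n$ steps, encoder $k$ recovers $s_ku_t$ with a delay of one step. The head receives $bu_t$ and uses the $m$ input channels to form $b^jx_{0,i}$ for $1\le j\le\deg\pi_i$.
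> 3. In the last $n$ steps, steer the plant to $x_N=A^N\operatorname{diag}(\pi_i(b))\,x_0$. Clear all memory.

**Theorem 2 (Sufficient number of live sensors).** *Let $\beta^2<\alpha<1$.*

*(a) Under Assumption 1, there is a period $N$, depending only on $(A,B,\alpha)$, such that for every $K$ Algorithm 1 tolerates all $S$ with $|S|\ge\alpha K$.*

*(b) If $m=1$ and every $C_k$ has rank $n$, a time-invariant policy tolerates the same patterns.*

The proof is in Appendix D. Part (b) is the classical gain-margin construction [6], [7].

Under Assumption 1, Theorems 1 and 2 show that $\beta^2$ is the exact threshold as $K\to\infty$ for policies of bounded period. The two terms in $\Lambda$ have a scheduling interpretation. The fastest mode needs a long sequence of multiplications, which gives $\rho$. All modes must share $m$ channels, which gives $M^{1/m}$.

Taking $\ell=1$ in Theorem 1 and $\alpha=1/K$ in Theorem 2 gives the following.

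**Corollary 2 (Full redundancy).** *If a linear policy of period $N$ tolerates every nonempty pattern, then $K\le c\,\beta^{-2}\log^2(2/\beta)$, where $c=c(n,m,N)$. If $m=1$ and all sensors have rank $n$, a time-invariant policy does so whenever $K<\beta^{-2}$.*

The constant in Theorem 1 depends on the period. The next result covers arbitrary time variation.

**Theorem 3 (Exponential transients).** *Let $0<\alpha<\beta^2$. There are $\eta>0$ and $K_0$, depending only on $(A,m,\alpha)$, such that the following holds for $K\ge K_0$. For any sensors and any time-varying linear policy started at $\xi_0=0$, there are a pattern with $|S|\ge\alpha K$, a unit vector $x_0$ and a time $t\le K$ with $\|x_t\|\ge e^{\eta K}$.*

The proof is in Appendix E.

### C. Which patterns can always be balanced?

Call a family $\mathcal F$ of nonempty patterns *universal* if, for every single-input plant and all sensors of rank $n$, some time-invariant linear policy tolerates every $S\in\mathcal F$. For $w\in\mathbb R^K$, write $w(S)=\sum_{k\in S}w_k$.

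**Theorem 4 (Classification).** *$\mathcal F$ is universal if and only if one of the following holds.*

*(I) For some $w$, the sum $w(S)$ takes at most two values on $\mathcal F$, both positive.*

*(II) For some $w,w'$, every $S\in\mathcal F$ has $w(S)\in\{0,1\}$, and those with $w(S)=0$ have $w'(S)=1$.*

*If neither holds, there is $a_0=a_0(\mathcal F)$ such that no time-invariant linear policy tolerates $\mathcal F$ for any single-input plant with a real eigenvalue $a\ge a_0$, whatever the sensors.*

**Corollary 3.** *The singletons together with $[K]$ form a universal family. For every $K\ge3$, the patterns with at most two failures do not.*

Both results are proved in Appendix F. In this setting, the patterns used by MIMO can therefore always be stabilized together, but this does not certify tolerance of other failures. For $K=3$, condition (II) with $w=(1,0,0)$ and $w'=(1,1,1)$ covers six of the seven nonempty patterns by making sensor 1 dominant. No time-invariant linear policy covers all seven for $x_{t+1}=ax_t+u_t$ when $a$ is large.

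**Remark 2.** The negative result also holds in continuous time. Give every sensor the transfer function $(\sigma-1)/((\sigma-p)(\sigma+1))$, with $p<1$ close to $1$. The closed-loop characteristic polynomials are affine in $s$ and coincide at $\sigma=1$, and the one for $S=\emptyset$ vanishes at $p$. Divide them by their common value at $1$ and substitute $z=(1-\sigma)/(1+\sigma)$. The necessity proof in Appendix F then applies unchanged.

## IV. Conclusions and Future Work

In closed loop, sensor balance has a limit that no choice of training objective or model order removes. For linear policies of bounded period and sensors satisfying Assumption 1, the critical live fraction is exactly $\beta^2$. Time variation goes below it only with exponential transients, whereas nonsmooth fusion can avoid the limit.

Several questions remain. The constant in (2) is very large, and we do not know whether the logarithm is needed. For multi-input plants, we have not determined the threshold among time-invariant policies, which may exceed $\beta^2$. The optimal value of (1) above the threshold is also open.

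---

# Supplementary Material

## Appendix A. Notations and Cited Results

We write $\mathbb D$ for the open unit disk and $\|g\|_r=\max_{|z|\le r}|g(z)|$. The degree of a function on a Boolean cube is that of its multilinear representation. The letter $c$ denotes a large constant that may change between occurrences. We use four known facts.

- **(F1) Cartan's minimum modulus estimate** [15], [16, Sec. 2]. For $0<b<b'<3/4$ there is $\kappa$ such that every holomorphic $g$ with $|g|\le1$ on $|z|<3/4$ satisfies $|g|\ge\|g\|_b^\kappa$ on some circle $|z|=t$ with $t\in[b,b']$.
- **(F2)** [19, Lemma 2.6]. A nonzero function of degree at most $m$ is nonzero on at least a $2^{-m}$ fraction of the cube.
- **(F3)** [17, Theorem 4]. Suppose a Boolean function equals $P/Q$, where $P,Q$ are real of degree at most $m$ and $Q$ has no zero on the cube. Then it has a decision tree of depth at most $16m^4$. In particular, it depends on fewer than $2^{16m^4}$ variables.
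- **(F4)** [20]. There is an absolute constant $c_0\ge1$ such that a real polynomial of degree at most $d\le k$, bounded by one on $\{0,\dots,k\}$, is bounded by $c_0e^{c_0d^2/k}$ on $[0,k]$.

The following consequence of (F4) is standard [18].

**Lemma 1.** *Let $P:\{0,1\}^K\to\mathbb C$ have degree at most $d\le K-\ell$, where $1\le\ell<K$. If $|P(S)|\le1$ for $|S|\ge\ell$, then*

$$
|P(\emptyset)|\le c_0e^{c_0d^2/(K-\ell)}\,\theta^d,\qquad \theta=\frac{\sqrt K+\sqrt\ell}{\sqrt K-\sqrt\ell}.
$$

*Proof.* Multiply by a phase to make $P(\emptyset)$ real, and take real parts. The average over $|S|=j$ is a polynomial in $j$ of degree at most $d$ [21]. Fact (F4) bounds it on $[\ell,K]$. By the extremal property of Chebyshev polynomials, extrapolation to $0$ costs a factor of at most $T_d\big(\frac{K+\ell}{K-\ell}\big)=\frac12(\theta^d+\theta^{-d})$. ∎

## Appendix B. Proof of Proposition 1

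Put $J(s)=\sum_ks_kJ_kC_k$ and $G(s)=\sum_ks_kG_kC_k$. Then

$$
\mathcal A(s)=\begin{pmatrix}A+BJ(s)&BH\\G(s)&F\end{pmatrix}
$$

is affine in $s$, so the coefficient of $z^j$ in $D$ has degree at most $j$. For small $z$, a Schur complement gives

$$
D(s,z)=\det(I-zF)\det(I-zA)\det\big(I_m-z\,\mathcal K(s,z)(I-zA)^{-1}B\big), \tag{3}
$$

where $\mathcal K(s,z)=J(s)+zH(I-zF)^{-1}G(s)$ is linear in $s$. This gives the degree bound $m$ and property 3. Property 2 holds because the zeros of $D(s,\cdot)$ are the reciprocals of the nonzero eigenvalues of $\mathcal A(s)$. ∎

## Appendix C. Proof of Theorem 1

### 1. Splitting an identity among zero-free functions

Constants in this subsection depend only on $q$. The first lemma is the Wronskian estimate of [16, Proposition 2.2]. We include its short proof.

**Lemma 2.** *There is $\kappa=\kappa(q)\ge1$ such that the following holds. If $g_1,\dots,g_q$ are holomorphic and bounded by one on $\mathbb D$, with Wronskian $W$, then*

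$$
\delta:=\min_{\max_i|\mu_i|=1}\Big\|\sum_i\mu_ig_i\Big\|_{1/4}\le c\,\|W\|_{1/2}^{1/\kappa}.
$$

*Proof.* We may assume $\delta>0$, and we have $\delta\le1$. Fix $1/4=b_1<\dots<b_q\le1/2$, and let $W_j$ be the Wronskian of $g_1,\dots,g_j$. We show by induction that $\|W_j\|_{b_j}\ge\delta^c/c$. The case $j=1$ is immediate.

Cauchy's estimates bound $W_j$ on $|z|\le3/4$. By (F1), $|W_j|\ge\delta^c/c$ on some circle with radius in $[b_j,b_{j+1}]$. Near this circle, solve

$$
g_{j+1}^{(l)}=\sum_{i\le j}d_i(z)\,g_i^{(l)},\qquad 0\le l<j.
$$

Differentiation shows that $\sum_id_i'g_i^{(l)}$ equals $0$ for $l<j-1$ and $W_{j+1}/W_j$ for $l=j-1$. Hence $|d_i'|\le c|W_{j+1}|/|W_j|^2$. Fix a point $z_0$ of the circle. Then

$$
\Big|g_{j+1}-\sum_{i\le j}d_i(z_0)g_i\Big|\le c\,\delta^{-c}\|W_{j+1}\|_{b_{j+1}}
$$

on the circle, and therefore inside it. The left side has norm at least $\delta$ on $|z|\le1/4$. This completes the induction. ∎

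The next lemma is a quantitative variant of the splitting of such identities into classes studied in [15], [16]. Its proof follows their Wronskian method.

**Lemma 3.** *For every $q$ there are $r_q\in(0,1/4]$ and $c_q\ge1$ with the following property. Let $a_i,\phi_i$ be holomorphic on $\mathbb D$, with*

$$
|a_i|\le1,\qquad \phi_i(0)=0,\qquad \sum_{i=1}^qa_ie^{\phi_i}=0.
$$

*Let $h\ge1$ and $I\subseteq[q]$. If $\|\phi_i-\phi_j\|_{r_q}\ge c_qh$ for all $i\in I$ and $j\notin I$, then $\big|\sum_{i\in I}a_i(0)\big|\le e^{-h}$.*

*Proof.* The sum is zero if $I=\emptyset$ or $I=[q]$, which covers $q=1$. Otherwise we use induction on $q$, taking $c_q$ sufficiently large.

*Choice of a radius.* Subtract the average of the $\phi_i$ from each of them, so that $\sum_i\phi_i=0$. Let $T(t)$ be the mean over $|z|=t$ of the nonnegative subharmonic function $\max_i\operatorname{Re}\phi_i$. Each $\operatorname{Re}\phi_i$ has mean zero, so its absolute value has mean at most $2T(t)$. The Schwarz integral formula gives

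$$
|\phi_i(z)|\le\frac{4|z|}{t-|z|}\,T(t),\qquad |z|<t. \tag{4}
$$

The hypothesis therefore implies $T(1/2)\ge c_qh/8\ge8$.

Start at $t=1/2$ and repeatedly replace $t$ by $t+1/T(t)$. While $T$ more than doubles at each step, all radii stay below $3/4$. Since $T(3/4)$ is finite, we reach $t\ge1/2$ such that, with $T=T(t)$,

$$
t+1/T\le3/4,\qquad T(t+1/T)\le2T,\qquad T\ge c_qh/8.
$$

*A small Wronskian.* By (4), $|\phi_i|\le16T^2$ on $|z|\le t+1/(2T)$. Put $g_i=a_ie^{\phi_i}$. Cauchy's estimates give $|g_i^{(l)}|\le T^c|e^{\phi_i}|$ on $|z|=t$ for $l<q$.

Let $W$ be the Wronskian of $g_1,\dots,g_{q-1}$. Because $\sum_ig_i=0$, it equals, up to sign, the Wronskian of any $q-1$ of the $g_i$. Hence

$$
\log|W|\le c\log T-\max_i\operatorname{Re}\phi_i\qquad\text{on }|z|=t.
$$

The Poisson kernel of this circle is at least $1/3$ on $|z|\le1/4$. Thus $\|W\|_{1/4}\le T^ce^{-T/3}\le e^{-T/4}$.

*A second identity.* Let $\kappa=\kappa(q-1)$ and $\varepsilon=1/(256\kappa)$. By (4), $\|\phi_i\|_\varepsilon\le16\varepsilon T$. Apply Lemma 2 to the functions $e^{-16\varepsilon T}g_i(\varepsilon z)$ with $i<q$. We obtain constants $|\mu_i|\le1$, with $\mu_q=0$ and $\mu_{i_0}=1$ for some $i_0$, such that $g=\sum_i\mu_ig_i$ satisfies

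$$
\|ge^{-\phi_j}\|_{\varepsilon/4}\le c\,e^{32\varepsilon T-T/(4\kappa)}=c\,e^{-T/(8\kappa)}\le e^{-h}/4
$$

for every $j$. The original identity is the sum of

$$
\sum_{i\ne q}\mu_ia_ie^{\phi_i}-g=0\qquad\text{and}\qquad\sum_{i\ne i_0}(1-\mu_i)a_ie^{\phi_i}+g=0.
$$

In each, absorb $g$ into the coefficient of one exponential. Each identity then has $q-1$ terms, with coefficients bounded by $3$ on $|z|<\varepsilon/4$.

Take $r_q=\varepsilon r_{q-1}/4$ and $c_q\ge4c_{q-1}$. Rescale the disk, divide by $3$, and apply the induction hypothesis to both identities with $h+3$ in place of $h$. Adding the two bounds gives

$$
\Big|\sum_{i\in I}a_i(0)\Big|\le6e^{-h-3}+e^{-h}/2\le e^{-h}.\qquad∎
$$

### 2. Removing dominant sensors

Constants in this subsection depend only on $m$. Assume that the policy is time-invariant and that $D(S,\cdot)$ has no zero in $\mathbb D$ for $|S|\ge\ell$. For $R\subseteq[K]$ with $|R|\ge\ell$, define the imbalance

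$$
\omega(R,z)=\log\frac{\max_{S\subseteq R}|D(S,z)|}{\min_{S\subseteq R,\ |S|\ge\ell}|D(S,z)|}.
$$

It vanishes at $z=0$ and does not increase when $R$ shrinks. Put $p=2^{m+16m^4}$.

**Lemma 4.** *There are $a>0$ and $c$ with the following property. Suppose that $|R|\ge\ell+mp$, $L\ge\log(K+1)$ and $\omega(R,z_0)\le L$. Then one can delete at most $mp$ sensors from $R$ so that the remaining set $R'$ satisfies $\omega(R',z)\le cL$ for all $z$ within hyperbolic distance $2a$ of $z_0$.*

*Proof.* Compose with an automorphism of $\mathbb D$ so that $z_0=0$. This preserves zero-freeness and the degree bound $m$, which are the only properties needed. After dividing by a constant, we can write

$$
D(S,z)=b_Se^{\phi_S(z)},\qquad \phi_S(0)=0,\qquad e^{-L}\le|b_S|\le1
$$

for $S\subseteq R$ with $|S|\ge\ell$.

Let $q=2^p$ and $h=L+\log(2c')$, where $c'=c'(m)\ge1$ is chosen below. Call $S,S'$ *far* if $\|\phi_S-\phi_{S'}\|_{r_q}\ge qc_qh$. Starting from $R$, repeatedly delete a block of at most $m$ sensors so that the new set is far from the current one. We claim that fewer than $p$ deletions are possible.

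Suppose that blocks $T_1,\dots,T_p$ were deleted. Index the sets $R\setminus\bigcup_{j:\sigma_j=1}T_j$ by $\sigma\in\{0,1\}^p$. All have size at least $\ell$, and $D$ has degree at most $m$ in $\sigma$. Form a graph by joining $\sigma,\sigma'$ when $\|\phi_\sigma-\phi_{\sigma'}\|_{r_q}<c_qh$. Far sets lie in different connected components. Hence each of the $p$ coordinates affects the indicator of some component.

Let $V$ be the space of complex functions of degree at most $m$ on this cube, and fix a component $I$. Every unit vector $\gamma$ annihilating $V$ gives an identity $\sum_\sigma\gamma_\sigma b_\sigma e^{\phi_\sigma}=0$. By Lemma 3,

$$
\Big|\sum_{\sigma\in I}\gamma_\sigma b_\sigma\Big|\le e^{-h}.
$$

By duality, the vector $b\mathbf 1_I$ has Euclidean distance at most $e^{-h}$ from $V$.

Let $V_I$ be the space of functions supported in $I$. On $V_I$, the seminorms $\operatorname{dist}(\cdot,V\cap V_I)$ and $\operatorname{dist}(\cdot,V)$ have the same kernel. The first is therefore at most $c'$ times the second. There are finitely many possible $I$, so $c'$ can be chosen to depend only on $m$.

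Consequently, some $P_I\in V\cap V_I$ lies within $e^{-L}/2$ of $b\mathbf 1_I$, and its support is exactly $I$. A generic real combination of its real and imaginary parts has the same support, so we may take $P_I$ real.

By (F2), there are at most $2^m$ components. Moreover, $\mathbf 1_I=P_I/\sum_{I'}P_{I'}$, and the denominator never vanishes. By (F3), each indicator depends on fewer than $2^{16m^4}$ coordinates. Together they depend on fewer than $p$ coordinates, a contradiction.

The deletions thus stop at a set $R'$ with $|R'|\ge\ell+m$. On $|z|\le r_q$,

$$
|D(R'\setminus T,z)/D(R',z)|\le e^{L+qc_qh}\qquad\text{for }T\subseteq R',\ |T|\le m.
$$

This ratio has degree at most $m$ in the indicator of $T$. By Möbius inversion, it has at most $(K+1)^m$ coefficients, each at most $2^m$ times the displayed bound. Therefore $|D(S,z)/D(R',z)|\le e^{cL}$ for every $S\subseteq R'$ and $|z|\le r_q$.

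For $|S|\ge\ell$, the function $cL-\log|D(S,z)/D(R',z)|$ is nonnegative and harmonic on this disk, and at most $(c+1)L$ at the origin. Harnack's inequality bounds it by $3(c+1)L$ on $|z|\le r_q/2$. This bounds $\omega(R',z)$ there. ∎

**Lemma 5.** *There is $c$ such that, if $0<\varepsilon\le1/2$ and $K-\ell\ge c/\varepsilon$, then some $R$ with $|R|\ge K-c/\varepsilon$ satisfies*

$$
\omega(R,z)\le\varepsilon^{-c}\log(K+1)\qquad\text{for }|z|\le1-\varepsilon.
$$

*Proof.* Use the hyperbolic metric of curvature $-1$, and let $\Omega_j$ be the closed disk of radius $ja$ about $0$. The bound $L_0=\log(K+1)$ holds on $\Omega_0$ with $R=[K]$.

Suppose that a bound $L_j\ge L_0$ holds on $\Omega_j$. Its boundary has length $2\pi\sinh(ja)$. Hence $O(e^{ja})$ disks of radius $2a$, centered on this boundary, cover $\Omega_{j+1}\setminus\Omega_j$. Apply Lemma 4 at their centers in turn. Deleting sensors preserves all earlier bounds, so we obtain the bound $L_{j+1}=cL_j$ on $\Omega_{j+1}$.

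Stop at $j=\lceil a^{-1}\log(2/\varepsilon)\rceil$, when $\Omega_j$ contains $|z|\le1-\varepsilon$. Lemma 4 has been applied $O(1/\varepsilon)$ times, and the assumption on $K-\ell$ ensures that its size hypothesis held each time. ∎

### 3. Extrapolating to the open loop

*Proof of Theorem 1.* We first reduce to $N=1$ by the standard cyclic lifting. Take $N$ copies of the plant and policy states, and let the update for phase $i$ write into copy $i+1\bmod N$. This is a time-invariant instance with $Nn$ plant states and $Nm$ inputs. Its plant has spectral radius $\rho$ and Mahler measure $M^N$, so $\Lambda$ is unchanged. The $N$th power of its closed-loop matrix is block diagonal, and the blocks are the one-period transition matrices. The hypothesis is therefore preserved.

By enlarging $c$, we may assume that $K$ is large. We may also assume $K-\ell>\sqrt K$, since otherwise $\sqrt\ell\ge\sqrt K-1$. Put $d=\lceil\sqrt{K-\ell}\,\rceil$ and $r_0=1-1/d$. Lemma 5 gives a set $R$ of size $K'\ge K-cd$ with $\omega(R,z)\le L:=K^c$ on $|z|\le r_0$. For large $K$,

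$$
K'-\ell\ge(K-\ell)/2\ge md.
$$

Let $\theta=(\sqrt{K'}+\sqrt\ell)/(\sqrt{K'}-\sqrt\ell)$.

For $S\subseteq R$, put $E(S,z)=D(S,z)/D(R,z)$. As in Graeffe's root-powering method, form

$$
Q(S,z)=\prod_{\zeta^d=1}E(S,\zeta z).
$$

If $|S|\ge\ell$, then $\big|\log|E|\big|\le L$ on $|z|\le r_0$. Thus $\log E=\sum_{j\ge1}\tau_jz^j$ with $|\tau_j|\le2Lr_0^{-j}$, and $\log Q=d\sum_{j\ge1}\tau_{jd}z^{jd}$. On $|z|\le r_1:=r_0(8dL)^{-1/d}$, this gives $|\log Q|\le1/2$, so $|Q|\le2$.

For every $S\subseteq R$, expand

$$
Q(S,z)=1+\sum_{j\ge1}Q_j(S)\,(z/r_1)^{jd}.
$$

We have $|Q_j(S)|\le2$ for $|S|\ge\ell$. Division by $D(R,z)$ preserves the degree bounds of Proposition 1, so $Q_j$ has degree at most $d\min\{j,m\}$. Since $(md)^2/(K'-\ell)\le8m^2$, Lemma 1 gives a constant $\Gamma=\Gamma(m)\ge1$ with

$$
|Q_j(\emptyset)|\le\Gamma\,\theta^{d\min\{j,m\}}. \tag{5}
$$

Put $r_2=r_1(3\Gamma)^{-1/d}$. We use (5) in two ways.

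- On $|z|\le r_2/\theta$, it gives $|Q(\emptyset,z)-1|\le1/2$. By Proposition 1, $Q(\emptyset,\cdot)$ has a zero of modulus $1/\rho$. Hence $r_2\rho\le\theta$.
- On $|z|=r_2$, it gives $|Q(\emptyset,z)|\le2\theta^{md}$. Jensen's formula, applied to each of the $d$ factors, shows that the mean of $\log|Q(\emptyset,\cdot)|$ on this circle is at least $d\log(r_2^nM)$. Hence $r_2^nM\le2^{1/d}\theta^m$.

Since $\log(1/r_2)\le c(\log K)/d$, these bounds imply

$$
\log\Lambda\le\log\theta+c(\log K)/d.
$$

The function $\tanh(x/2)$ is increasing and concave for $x\ge0$. Its value at $\log\Lambda$ is $\beta$. At $\log\theta$, its value is $\sqrt{\ell/K'}$ and its derivative is $\frac12(1-\ell/K')\le d^2/K$. Therefore

$$
\beta\le\sqrt{\ell/K'}+c\,d(\log K)/K.
$$

Multiply by $\sqrt{K'}$ and use $d\le2\sqrt K$ and $\sqrt K-c\le\sqrt{K'}\le\sqrt K$. This gives (2). ∎

## Appendix D. Proof of Theorem 2

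Put $\theta=(1+\sqrt\alpha)/(1-\sqrt\alpha)$. The assumption $\alpha>\beta^2$ means that $\theta>\Lambda$.

**Part (a).** Choose real coordinates in which $A$ is block diagonal and the eigenvalues of each block have a common modulus. Let $\varrho_i$ be the modulus belonging to coordinate $i$.

If $\varrho_i<1$, put $d_i=0$ and $\pi_i=1$. Otherwise put $d_i=\lceil\log(4\varrho_i^N)/\log\theta\rceil$, and let $\pi_i$ be the Chebyshev polynomial of degree $d_i$ for $[\alpha,1]$, normalized by $\pi_i(0)=1$. In the latter case,

$$
|\pi_i(b)|\le2\theta^{-d_i}\le\tfrac12\varrho_i^{-N}\qquad\text{for }b\in[\alpha,1].
$$

The matrix $\Pi(b)=\operatorname{diag}(\pi_i(b))$ is scalar on each block, so $A^N\Pi(b)$ has spectral radius less than one. Since $\theta>\rho$ and $\theta^m>M$, we can fix $N$ so large that

$$
\max_id_i\le N-2n,\qquad\sum_id_i\le m(N-2n). \tag{6}
$$

We check that each step of Algorithm 1 is causal and linear, with coefficients independent of $S$.

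*Step 1.* From the first $n$ measurements, encoder $k$ computes by a pseudoinverse a vector $\hat x_0$ that differs from $s_kx_0$ by an unobservable vector. By detectability, the two vectors agree in every coordinate with $\varrho_i\ge1$.

*Step 2.* We have

$$
y_{k,t+1}=C_kA^{t+1}\hat x_0+\sum_{j\le t}C_kA^{t-j}B\,s_ku_j.
$$

Since $C_kB$ is injective, the encoder recovers $s_ku_t$ at time $t+1$. Averaging the encoders lets the head multiply $m$ known numbers by $b$ in each step.

Coordinate $i$ needs a chain of at most $d_i$ multiplications. Use McNaughton's wrap-around rule [22]: list the chains consecutively and fill the $N-2n$ time slots of one channel after another. By (6), all chains fit, and no chain occupies two channels at the same time. Perform the multiplications of each chain in time order.

*Step 3.* Since $\pi_i(0)=1$, the head knows $A^N(\Pi(b)-I)x_0$ at time $N-n$. This vector lies in the non-decaying invariant subspace, which is reachable by stabilizability. The last $n$ inputs can therefore be chosen, linearly in the stored data, so that

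$$
\sum_{t<N}A^{N-1-t}Bu_t=A^N(\Pi(b)-I)x_0.
$$

The policy ignores its initial memory and clears its final memory. The one-period map is thus $(x_0,\xi_0)\mapsto(A^N\Pi(b)x_0,0)$, which is stable for $b\in[\alpha,1]$. ∎

For part (b) and Theorem 4 we need a realization lemma. Let $U(z)=\prod_{|\lambda_i|\ge1}(1-\lambda_iz)$.

**Lemma 6.** *Let $m=1$ and let every $C_k$ have rank $n$. Let $X,Y_1,\dots,Y_K$ be holomorphic near $\overline{\mathbb D}$ and real on the real axis. Assume that $X(0)=1$, that $Y_k(0)=0$, and that $X/U$ is holomorphic. Then one time-invariant policy tolerates every $S$ for which $X+\sum_{k\in S}Y_k$ has no zero in $\overline{\mathbb D}$.*

*Proof.* Truncate the Taylor series of $X/U$ and the $Y_k$ at a high degree. This preserves the finitely many zero-freeness conditions, so we may assume that all these functions are polynomials.

The non-decaying part of $(A,B)$ is controllable. Its controllable canonical form provides a row vector $v$ with $v(I-zA)^{-1}B=1/U(z)$. With $z$ denoting the unit delay, realize

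$$
(X/U)\,u=-\sum_k(Y_k/z)\,vC_k^+y_k
$$

in observer canonical form, so that $\det(I-zF)=X/U$. By (3),

$$
D(S,z)=\frac{\det(I-zA)}{U(z)}\Big(X+\sum_{k\in S}Y_k\Big).
$$

The first factor has no zero in $\overline{\mathbb D}$. ∎

**Part (b).** Here $\theta>M$. Let $\mathcal B$ be the real Blaschke product, for a disk of radius slightly greater than one, whose zeros are those of $U$. If the radius is close enough to one, then $|\mathcal B(0)|>1/\theta$. Define

$$
g=\frac{\mathcal B}{\theta\mathcal B(0)},\qquad\psi=\frac{1/\theta-g}{1-g/\theta},\qquad X=(1-\theta\psi)(1-\psi/\theta),\qquad Y_k=\frac{4\psi}{(1-\alpha)K}.
$$

Then $|\psi|<1$ on $\overline{\mathbb D}$, $\psi(0)=0$, and $U$ divides $1-\theta\psi$. With $b=|S|/K$,

$$
X+\sum_{k\in S}Y_k=1-2\,\frac{1+\alpha-2b}{1-\alpha}\,\psi+\psi^2.
$$

For $b\in[\alpha,1]$, both roots of this quadratic in $\psi$ have modulus one. Lemma 6 applies. ∎

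## Appendix E. Proof of Theorem 3

Write $x_t=\Phi_t(s)x_0$. The closed-loop update is affine in $s$, so every entry of $\Phi_t$ has degree at most $t$.

Every minor of $\Phi_t$ has degree at most $mt$. To see this, stack the inputs into $\mathbf u\in\mathbb R^{mt}$ and write

$$
\mathbf u=P(s)x_0+Z(s)\mathbf u,\qquad x_t=A^tx_0+\mathcal C\mathbf u.
$$

Here $P$ and $Z$ are linear in $s$, the matrix $Z$ is strictly block lower triangular, and $\mathcal C$ is constant. Since $\det(I-Z)=1$, the minor with rows $\mathcal I$ and columns $\mathcal J$ equals

$$
\det\begin{pmatrix}I-Z(s)&-P(s)_{:,\mathcal J}\\ \mathcal C_{\mathcal I,:}&(A^t)_{\mathcal I,\mathcal J}\end{pmatrix}.
$$

Only $mt$ rows depend on $s$, which proves the degree bound.

Let $\nu$ be the number of eigenvalues of $A$ outside $\overline{\mathbb D}$. The matrix $\Phi_t(\emptyset)=A^t$ has an entry of modulus at least $\rho^t/n$. Its $\nu$th compound matrix has spectral radius $M^t$, so some $\nu\times\nu$ minor has modulus at least $M^t/2^n$.

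Put $\ell=\lceil\alpha K\rceil$ and $\gamma=\max_{|S|\ge\ell}\|\Phi_t(S)\|$. For $mt\le K-\ell$, Lemma 1 gives

$$
\frac{\rho^t}{n}\le\gamma\,c_0e^{c_0t^2/(K-\ell)}\theta^t,\qquad \frac{M^t}{2^n}\le\gamma^\nu c_0e^{c_0m^2t^2/(K-\ell)}\theta^{mt}.
$$

As $K\to\infty$, $\theta$ tends to $(1+\sqrt\alpha)/(1-\sqrt\alpha)<\Lambda$. Take $t=\lfloor\delta K\rfloor$ with $\delta=\delta(A,m,\alpha)>0$ sufficiently small. The first inequality if $\Lambda=\rho$, and the second otherwise, gives $\gamma\ge e^{\eta K}$ for large $K$. ∎

## Appendix F. Proof of Theorem 4 and Corollary 3

**Sufficiency of (I).** Let the values of $w(S)$ lie in $\{b_1,b_2\}$, with $0<b_1<b_2$. Put

$$
\phi=(1-U)\log\frac{b_2}{b_1},\qquad Y=\frac{e^\phi-1}{b_2-b_1},\qquad X=1-b_1Y,\qquad Y_k=w_kY.
$$

Then $X(0)=1$, $Y_k(0)=0$, and $U$ divides $X$. For $S\in\mathcal F$, the function $X+\sum_{k\in S}Y_k$ equals $1$ or $e^\phi$. Lemma 6 applies.

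**Sufficiency of (II).** Choose $\eta>0$ with $\eta|w'(S)|<1$ on $\mathcal F$. The function $\eta z^2$ is nonzero at the zeros of $U$ and positive at the real ones. Hermite interpolation of conjugate branches of its logarithm gives a real polynomial $\phi$, with $\phi(0)=0$, such that $U$ divides $X:=e^\phi-\eta z^2$. Put

$$
Y_k=w'_k\eta z^2+w_k(1-X).
$$

Then $X+\sum_{k\in S}Y_k$ equals $e^\phi$ if $w(S)=0$, and $1+w'(S)\eta z^2$ if $w(S)=1$. Lemma 6 applies again.

**Necessity.** Suppose that $\mathcal F$ is tolerated along a sequence of single-input plants with real eigenvalues $a\to\infty$. We show that (I) or (II) holds. View the patterns as points of $\mathbb R^K$. If $0$ is not in the affine hull of $\mathcal F$, some linear function equals one on $\mathcal F$, and (I) holds. So assume that $0$ is in this hull.

Let $q=|\mathcal F|$, and write $D(S,\cdot)=e^{\phi_S}$ with $\phi_S(0)=0$ for $S\in\mathcal F$. Pass to a subsequence along which each $\|\phi_S-\phi_{S'}\|_{r_q}$ either stays bounded or tends to infinity. Boundedness partitions $\mathcal F$ into classes.

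Since $m=1$, $D$ is affine in $s$. Every affine dependence $\gamma$ among the points of $\mathcal F$ therefore gives $\sum_S\gamma_Se^{\phi_S}=0$. Normalize $|\gamma_S|\le1$ and apply Lemma 3 with $h\to\infty$. We obtain $\sum_{S\in I}\gamma_S=0$ for every class $I$. Hence the indicator of $I$ extends to a real affine function $p_I$ on $\mathbb R^K$. Moreover, $\sum_Ip_I(0)=1$.

If some $p_I(0)<0$, the linear function $p_I-p_I(0)$ satisfies (I). Otherwise, let $\mathcal F^+$ be the union of the classes with $p_I(0)>0$, and put $w=\sum_{I:\,p_I(0)=0}p_I$. This function is linear. It equals zero on $\mathcal F^+$ and one on the rest of $\mathcal F$. If $0$ is not in the affine hull of $\mathcal F^+$, some linear $w'$ equals one on $\mathcal F^+$, and (II) holds.

It remains to exclude a representation $0=\sum_{S\in\mathcal F^+}\gamma_S\mathbf 1_S$ with real $\gamma_S$ summing to one. Applying $p_I$ to it gives $\sum_{S\in I}\gamma_S=p_I(0)>0$ for every class $I\subseteq\mathcal F^+$. By Proposition 1,

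$$
0=D(\emptyset,1/a)=\sum_{I\subseteq\mathcal F^+}\ \sum_{S\in I}\gamma_S\,D(S,1/a).
$$

Each $D(S,1/a)$ is positive, because $D(S,\cdot)$ is real and zero-free on $[0,1/a]$ and equals one at $0$. Within a class, the ratios of these numbers tend to one by the Schwarz lemma. Every inner sum is therefore positive for large $a$, a contradiction. ∎

**Proof of Corollary 3.** For the singletons together with $[K]$, the vector $w=(1,\dots,1)$ satisfies (I).

Now let $K\ge3$ and $\mathcal F=\{S:|S|\ge K-2\}$. If two coordinates $w_i,w_j$ are nonzero, then $w(S)$ takes at least three values on the four patterns obtained by deleting subsets of $\{i,j\}$. Under either (I) or (II), we may thus assume that $w$ is supported on coordinate $1$.

Then $w$ vanishes on $S_0=[K]\setminus\{1\}$, which excludes (I). Condition (II) requires $w'(S_0)=w'(S_0\setminus\{j\})=1$ for every $j\in S_0$. This forces $w'_j=0$ for all $j\in S_0$, and so $w'(S_0)=0$, a contradiction. ∎
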